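# A Sharp Phase Transition for Randomly Initialized EM on Clustered Mixtures of Linear Regressions

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated data, all $n$ samples of a node often share one latent label. For the symmetric two-component mixture of linear regressions with $m$ such nodes in dimension $d$, Expectation-Maximization (EM) is known to converge in $O(1)$ iterations if it starts near the truth and $n$ exceeds a multiple of $d$. We determine what EM does from a random start, without sample splitting, when $n=d^\beta$ with $0<\beta<1$. At every constant signal-to-noise ratio there is an all-or-nothing transition. For a start of constant norm, it occurs at

$$m^*=\min_{\ell=0,1,2,\dots}\ d\,\big(d/n^{\ell+3}\big)^{1/(\ell^2+\ell+2)} .$$

Above the threshold, EM reaches the least-squares estimator that knows every label in a bounded number of iterations. Below it, EM stays near the origin forever, even with polynomially many restarts. At the threshold we compute the limiting success probability. The threshold always exceeds the statistical limit $d/n$ by a power of $d$. For example, EM needs order $d^{5/4}$ samples whenever $d^{1/3}\le n\le d^{1/2}$. A sufficiently small start closes this gap in the exponent.

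## 1 Introduction

A client in a federated system usually has too few samples to fit a model alone, and different clients may follow different models. The standard remedy alternates between estimating the cluster of each client and refitting the models. EM is the prototype of such methods.

Reisizadeh, Gatmiry and Ozdaglar (2023) showed that a label shared by all samples of a node reduces the iteration complexity of EM from logarithmic to constant. Their theorem requires a start within $\|\theta^*\|/14$ of the truth, a signal-to-noise ratio of at least $4$, and more than $200d$ samples per node. With that many samples, one node can already estimate the model. Collaboration matters most when $n\ll d$ and no good start is available.

We solve the problem in that regime and find that shared labels have a cost. A node's samples pull the fitted model toward the label that the node currently holds, so a wrong label can confirm itself. The outcome depends on whether the signal outgrows this effect before the labels lock.

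### 1.1 Clustered MLR model

Node $j\in\{1,\dots,m\}$ observes

$$y_i^j=\xi_j\langle x_i^j,\theta^*\rangle+\epsilon_i^j,\qquad i=1,\dots,n. \tag{C-MLR}$$

The labels $\xi_j$ are uniform on $\{\pm1\}$, the covariates are $\mathcal N(0,I_d)$, and the noises are $\mathcal N(0,\sigma^2)$, all independent. The noise level $\sigma>0$ is known. Put $\alpha=\|\theta^*\|>0$ and choose units so that $\alpha^2+\sigma^2=1$. The signal-to-noise ratio $\alpha/\sigma$ is any positive constant.

The start $\theta_0$ is uniform on the sphere of radius $r$ and independent of the data. We let $d\to\infty$ with

$$n\sim n_0d^{\beta},\qquad m\sim m_0d^{\mu},\qquad r\sim r_0d^{\gamma},\qquad 0<\beta<1,\quad \mu>1-\beta, \tag{1}$$

where $n_0,m_0,r_0$ are positive constants.

**Remark 1.** The condition $\mu>1-\beta$ says that $N=mn$ exceeds $d$ by a power of $d$. Consistent estimation needs $N\gg d$ even if the labels are known.

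**Remark 2.** Except in Proposition 4.2, we assume $\gamma>-\beta/2$. This includes starts of constant norm ($\gamma=0$) and starts at the scale of a standard Gaussian vector ($\gamma=1/2$).

> *For which $m$, $n$ and $d$ does randomly initialized EM recover $\theta^*$ from clustered data, and how many iterations does it take?*

**Contribution.** Theorem 4.1 answers this question for every choice of the exponents above. It gives the critical exponent of $m$, permanent failure below it, success above it, and the limiting success probability on it. When $\mu<1$ it also gives the exact number of iterations, apart from boundary cases where that number is determined to within one. Proposition 4.2 shows that EM succeeds on the same data from a much smaller start. The failure therefore comes from the dynamics, and is neither a statistical nor a computational barrier.

**Related work.** The closest work is Reisizadeh et al. (2023), which builds on the local theory of Balakrishnan et al. (2017). Tao et al. (2024) extend it to several components, with a good start and fixed dimension, and they mention high dimension as open. The clustered federated algorithm of Ghosh et al. (2020) is also analyzed from a good start. Kong et al. (2020) and Su et al. (2022) obtain global guarantees by first running a spectral or moment method. With independent labels, variants of EM that use fresh samples converge from a random start with nearly linear sample size (Kwon et al., 2019).

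The influence of a point on its own label is a known obstacle in Gaussian clustering. Ndaoud (2022) avoids it by deleting the diagonal of the Gram matrix. Lederman et al. (2026) prove that, under very high noise and with dimension of order at least the cube of the sample size, essentially every partition is a fixed point of Lloyd's algorithm. They remark that EM appears to suffer similarly. Lu and Zhou (2016) give sufficient conditions for a randomly initialized Lloyd's algorithm to succeed. These works do not locate the transition for EM, which turns out to depend on its soft labels. Sinha and Chatterjee (2026) study a different failure of clustered learning, in which one model receives no clients.

We reveal a random matrix one product at a time, following Bolthausen (2014), Bayati and Montanari (2011) and, in exact finite-dimensional form, Lu (2021). The idea that a small start imitates a spectral method comes from Wu and Zhou (2021) and Stöger and Soltanolkotabi (2021).

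## 2 Preliminaries

Throughout,

$$L=\log d,\qquad B=\sigma^{-2},\qquad \kappa=d/m,\qquad \lambda^2=\alpha^2n,\qquad e=\theta^*/\alpha .$$

Positive constants $c,C$ do not depend on $d$ and may change between occurrences. By (1), $\kappa/n=d/N\le d^{-c}$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(d^{-k})$ for every $k$. All statements are for large $d$.

### 2.1 The EM algorithm and its kernel

Stack the covariates into $X\in\mathbb R^{N\times d}$. Let column $j$ of $Y\in\mathbb R^{N\times m}$ contain the responses of node $j$ in that node's rows, and zeros elsewhere. Put $Z=Y^\top X$. The empirical EM update (Reisizadeh et al., 2023, Proposition 2.2) is

$$h^t=Z\theta_t,\qquad s^t=\tanh(Bh^t),\qquad \theta_{t+1}=(X^\top X)^{-1}Z^\top s^t . \tag{2}$$

Here $\tanh$ acts entrywise. We call $h^t_j$ the *field* of node $j$ and $s^t_j$ its *soft label*. If $P$ is the orthogonal projection onto the column space of $X$, then

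$$h^{t+1}=Ks^t,\qquad K=Y^\top PY .$$

Define

$$Q=\frac{Y^\top Y}{n}=\operatorname{diag}(q_j),\qquad w=\frac{Ze}{\alpha n},\qquad u=\frac{Xe}{\|Xe\|},\qquad J=Y^\top(I-uu^\top)\Big(P-\frac dN I\Big)Y .$$

**Proposition 2.1 (Kernel).** *We have*

$$K=\kappa Q+\frac{\Lambda}{m}ww^\top+J \tag{3}$$

*for a scalar $\Lambda$. With overwhelming probability, $\|X^\top X/N-I\|\le d^{-c}$, $|\Lambda/\lambda^2-1|\le d^{-c}$, and*

$$\max_j|q_j-1|\le \frac L{\sqrt n},\qquad \|w-\xi\|_\infty\le \frac L{\sqrt n},\qquad \|J\|\le C(1+\sqrt\kappa),\qquad \|J\xi\|_\infty\le CL\sqrt\kappa .$$

The proof is in Appendix D, and we work on this event from now on. The three terms in (3) are a node's influence on itself, the signal, and the interference between nodes.

Let $\rho_t=\langle w,s^t\rangle/m$, which measures agreement with the true labels. Since $\|X\theta_{t+1}\|^2=\langle s^t,Ks^t\rangle$,

$$\|\theta_{t+1}\|^2\le(1+o(1))\big(d/N+\alpha^2\rho_t^2\big)\qquad\text{if }\kappa\to\infty. \tag{4}$$

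### 2.2 A benchmark: least squares with known labels

An oracle that knows the labels computes $\widehat\theta=(X^\top X)^{-1}Z^\top\xi$. This is ordinary least squares on $N$ samples, with error $(1+o(1))\sigma\sqrt{d/N}$ in probability.

**Definition 2.1.** EM *succeeds by time $T$* if, for one choice of sign, $\|\theta_t\mp\widehat\theta\|\le d^{-L}$ for all $t\ge T$. EM *freezes* if $\|\theta_t\|\le2\sqrt{d/N}$ for all $t\ge1$.

A successful run matches the oracle's error, including its constant. A frozen run is asymptotically no better than the estimate $0$. The following lemma, also proved in Appendix D, ends every successful run.

**Lemma 2.2.** *If $\|s^t-\xi\|\le\sqrt m/10$, then EM succeeds by time $t+C$. If $\|s^t-\xi\|\le d^{-L}$, it succeeds by time $t+1$.*

**Theorem (Main, informal).** *Let $\|\theta_0\|\asymp1$, and let $m^*$ be as in the abstract. Under (1), EM freezes if $m\ll m^*$ and succeeds in $O(1)$ iterations if $m\gg m^*$. If $m\asymp m^*$, both outcomes have explicit, positive limiting probabilities.*

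## 3 Analysis of Single-Node and Empirical EM Updates

In this section $\theta_0$ is fixed. The EM map is odd, so we may assume that

$$\zeta=\sqrt d\,\langle\theta_0,e\rangle/r\ge0 .$$

We also assume $\zeta\le L$, which holds w.o.p. for a random start. The estimates in Theorems 3.1 and 3.2 are uniform in $\zeta\in[0,L]$.

Let $e_0$ be the unit vector along the component of $\theta_0$ orthogonal to $e$. Put $z^0=Xe_0$ and $G^0=Y^\top z^0/\sqrt n$. Then

$$h^0=r'\sqrt n\,G^0+a_0w,\qquad r'=r\sqrt{1-\zeta^2/d},\qquad a_0=\alpha nr\zeta/\sqrt d . \tag{5}$$

### 3.1 Single-node update

Assume $\mu<1$, so that $\kappa$ grows as a power of $d$. Define

$$p_t=\sqrt{\frac2\pi}\,\frac{(B\kappa)^{-t}}{r\sqrt n},\qquad g_t=\lambda^2p_t,\qquad A_1=\sqrt{\frac2\pi}\,\frac{\lambda^3}{\sqrt d},\qquad A_{t+1}=g_tA_t\quad(t\ge1). \tag{6}$$

Then $g_0a_0=\zeta A_1$ and $p_0\le d^{-c}$. Let $t_*$ be the first $t\ge0$ with $mp_t=O(1)$. It depends only on the exponents.

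Put $H=L^2$ and define

$$\varphi(h)=\frac{\tanh(Bh)}{\tanh(BH)}\quad\text{for }|h|\le H,\qquad \varphi(h)=\operatorname{sign}(h)\quad\text{for }|h|>H .$$

The *rounded trajectory* has the same $h^0$ as EM and follows $s^t=\varphi(h^t)$, $h^{t+1}=Ks^t$. We have $\|K\|\le2n$ and $|\varphi(h)-\tanh(Bh)|\le Ce^{-2BH}$. Up to time $t_*+1$, the two trajectories therefore differ by less than any fixed power of $1/d$.

A *node variable* is a vector $\omega=(q,w,G^0,\dots,G^{t_*+1})$ of scalars. The pair $(q,w)$ has the law of $(q_1,w_1)$, and given this pair the $G^i$ are independent $\mathcal N(0,q)$. The law of $\omega$ is invariant under $w\mapsto-w$, as one sees by negating a node's label and covariates together. Call $\omega$ *regular* if

$$|q-1|\le L/\sqrt n,\qquad \big||w|-1\big|\le L/\sqrt n,\qquad \max_i|G^i|\le L .$$

Starting from (5), consider the scalar recursion

$$h^t=\kappa qs^{t-1}+a_tw+q\sum_{i<t}b_{ti}s^i+\sum_{i\le t}b'_{ti}G^i,\qquad s^t=\varphi(h^t). \tag{7}$$

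Fix $\varepsilon\in(0,1)$, on which constants may depend. The coefficients are *$t$-admissible* if $|a_k|\le(1-\varepsilon)\kappa$ and $|b_{ki}|,|b'_{ki}|\le L\sqrt\kappa$ for $1\le k\le t$. For $i\le t$, set

$$\nu_i=\int_0^1\prod_{k=1}^i\Big(1-\frac{a_k^2z^2}{\kappa^2}\Big)^{-1}dz .$$

Thus $\nu_0=1$ and $1\le\nu_i\le C$.

**Theorem 3.1 (Single node).** *For $t\le t_*+1$, the following hold uniformly over deterministic $t$-admissible coefficients.*

*(a) If $\omega$ is regular, $i<t$ and $|s^i|\ge1-\varepsilon/2$, then $\operatorname{sign}(s^i)\,h^{i+1}\ge\varepsilon\kappa/4$. In particular $s^{i+1}=\operatorname{sign}(s^i)$.*

*(b) $\mathbb P(\omega\text{ regular},\ |h^t|\le x)\asymp xp_t$ for $0<x\le2H$.*

*(c) $\mathbb E[ws^t;\ \omega\text{ regular}]=\sum_{i=0}^t(1+o(1))\,\nu_ip_ia_i$.*

Appendix A contains the proof.

### 3.2 Proof sketch

While the signal $a_t$ is below $\kappa$, a label near $\pm1$ cannot change. A node stays undecided only if the first two terms of (7) nearly cancel. On such a node, each step stretches the field by about $B\kappa$. The undecided fraction is therefore of order $p_t$.

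The signal $a_t$ tilts the remaining nodes toward their true labels, which adds about $g_ta_t$ to the next signal. The gains $g_t$ decrease geometrically, so the signal has only boundedly many steps in which to overtake $\kappa$.

### 3.3 Empirical EM update

The nodes of the actual algorithm interact, and the same data are used at every step. The next theorem shows that each node nevertheless follows (7) exactly. Let $S_t=\{j:|h_j^t|<H\}$ be the set of undecided nodes of the rounded trajectory.

**Theorem 3.2 (Signal recursion).** *Let $\mu<1$. On an enlarged probability space there are i.i.d. node variables $\omega_j=(q_j,w_j,G_j^0,\dots,G_j^{t_*+1})$, and random coefficients common to all nodes, such that the following holds w.o.p. All nodes are regular. For every $t\le t_*$ with $|a_1|,\dots,|a_t|\le(1-\varepsilon)\kappa$, the rounded trajectory has these properties.*

*(a) Every node follows (7) up to time $t+1$, with $|b_{ki}|,|b'_{ki}|\le L\sqrt\kappa$.*

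*(b) $|S_t|\le CH(1+mp_t)$ and $\max_{i\le t}|\rho_i|\le C(\kappa+|a_{t+1}|)/n$.*

*(c) The signal satisfies*

$$a_{t+1}=\sum_{i=0}^t\nu_ig_ia_i+o\Big(A_1+\sum_{i=0}^tg_i|a_i|\Big). \tag{8}$$

When $\mu\ge1$, self-influence is bounded and cannot lock the labels.

**Theorem 3.3 (Many nodes).** *Let $\mu\ge1$, and let $\zeta$ converge to a limit in $(0,\infty)$. Then w.o.p. EM succeeds by a time that depends only on $\beta$ and $\mu$.*

These theorems are proved in Appendices B and C.

## 4 Main Results on Randomly Initialized EM

Define

$$\mu^*=1-\sup_{\ell=0,1,\dots}\frac{3\beta-1+\ell(\beta-2\gamma)}{\ell^2+\ell+2}. \tag{9}$$

For $\mu<1$, definition (6) shows that $A_{\ell+1}/\kappa$ is asymptotic to a positive constant times $d^{E_\ell}$, where

$$2E_\ell=3\beta-1+\ell(\beta-2\gamma)-(1-\mu)(\ell^2+\ell+2).$$

The sequence $E_\ell$ is strictly concave, and $\max_\ell E_\ell$ has the sign of $\mu-\mu^*$. When $\mu^*\le\mu<1$, **let $\ell$ be the least index with $E_\ell\ge0$.**

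**Theorem 4.1 (Main).** *Consider EM from a random start, under (1) and $\gamma>-\beta/2$.*

*(i) If $\mu<\mu^*$, then EM freezes with overwhelming probability.*

*(ii) If $\mu>\mu^*$ or $\mu\ge1$, then EM succeeds by a constant time with probability tending to one. For $\mu<1$, time $\ell+3$ suffices. If also $E_\ell>0$, the number of iterations is exactly $\ell+2$: with probability tending to one, EM succeeds by time $\ell+2$, while $\|\theta_t\|=o(1)$ for $1\le t\le\ell+1$.*

*(iii) If $\mu=\mu^*<1$, put $\chi=\lim A_{\ell+1}/\kappa\in(0,\infty)$ and $g=\lim g_{\ell+1}\in[0,\infty)$. Let $x_g=1$ if $g=0$. Otherwise let $x_g\in(0,1)$ solve $x+g\operatorname{artanh}x=1$. With $\Phi$ the standard normal distribution function,*

$$\mathbb P(\text{EM succeeds by time }\ell+3)\to2\Phi(-x_g/\chi),\qquad \mathbb P(\text{EM freezes})\to1-2\Phi(-x_g/\chi).$$

**Remark 3 (Phase diagram).** For $\gamma=0$, the boundary consists of infinitely many linear pieces in the exponents. The first three are:

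| Samples per node | Critical $m$ | Critical $mn$ | Iterations just above the threshold |
|---|---|---|---|
| $d^{1/2}\ll n\ll d$ | $(d/n)^{3/2}$ | $d^{3/2}/n^{1/2}$ | 2 |
| $d^{1/3}\ll n\ll d^{1/2}$ | $d^{5/4}/n$ | $d^{5/4}$ | 3 |
| $d^{3/11}\ll n\ll d^{1/3}$ | $d^{9/8}/n^{5/8}$ | $d^{9/8}n^{3/8}$ | 4 |

In the first row, the critical success probability is

$$2\Phi\Big(-\sqrt{\frac\pi2}\,\frac1m\Big(\frac d{\alpha^2n}\Big)^{3/2}\Big)+o(1).$$

For $\|\theta_0\|=\sqrt d$, the critical power is $m=\min\{d,(d/n)^{3/2}\}$. The critical sample size then peaks at $d^{4/3}$, when $n=d^{1/3}$.

**Remark 4 (The gap never closes).** Since $\beta<1$ and $-2\gamma\ell\le\beta\ell^2$, every fraction in (9) is smaller than $\beta$. The fractions tend to zero, so $\mu^*>1-\beta$. For every $\beta$ and every $\gamma>-\beta/2$, there is thus a polynomial range of sample sizes in which the oracle is consistent and EM freezes.

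**Remark 5 (Restarts).** By (i) and a union bound, any polynomial number of random restarts on the same data all freeze when $\mu<\mu^*$.

Shrinking the start does remove the failure, as we prove in Appendix D.

**Proposition 4.2 (Small starts).** *For each $\beta\in(0,1)$ and $\mu>1-\beta$, there is $\gamma_0<0$ such that for every $\gamma\le\gamma_0$, EM succeeds by a constant time with probability tending to one.*

### 4.1 Proof of Theorem 4.1

By rotational invariance, the conditional probabilities of the outcomes depend on $\theta_0$ only through $\zeta$, which converges in law to $|\mathcal N(0,1)|$. For (ii) and (iii), it suffices to find the limiting outcome along deterministic sequences $\zeta\to\zeta_\infty\in(0,\infty)$, omitting finitely many values of $\zeta_\infty$. Skorokhod's representation and dominated convergence then give the claims.

Theorem 3.3 settles $\mu\ge1$. Assume $\mu<1$ and work on the event of Theorem 3.2.

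**Step 1: A signal above $\kappa$ gives success.** Suppose $t\le t_*+1$, the signals before time $t$ are admissible, and $a_t\ge(1+\varepsilon)\kappa$. The two sums in (7) are $O(L^2\sqrt\kappa)=o(\kappa)$. Hence $\xi_jh_j^t\ge\varepsilon\kappa/2$ for every $j$, on both the rounded and the true trajectory. The true labels satisfy $\|s^t-\xi\|\le2\sqrt m\,e^{-\varepsilon\kappa}$. By Lemma 2.2, EM succeeds by time $t+1$.

**Step 2: A signal that stays below $\kappa$ gives freezing.** Suppose $|a_t|\le(1-\varepsilon)\kappa$ for $1\le t\le t_*+1$. Let $\bar s$ be the rounded label vector at time $t_*$, and let $S=S_{t_*}$. Then $|S|\le CH$. For $j\notin S$, Theorem 3.1(a) gives $\bar s_j(K\bar s)_j\ge\varepsilon\kappa/4$.

The true label vector at time $t_*$ lies in

$$\mathcal C=\{s\in[-1,1]^m:\ \|(s-\bar s)_{S^c}\|\le1/n\}.$$

Let $s\in\mathcal C$ and $j\notin S$. Split $s-\bar s$ into its parts on $S^c$ and on $S$. Because $Q$ is diagonal, (3) gives

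$$|(K(s-\bar s))_j|\le\frac{\|K\|}{n}+\frac{Cn|S|}{m}+C\sqrt{\kappa|S|}=o(\kappa),$$

where we used $n/m=\kappa n/d$. So $\bar s_j(Ks)_j\ge\varepsilon\kappa/5$, and $\tanh(BKs)\in\mathcal C$. The true trajectory therefore never leaves $\mathcal C$.

Theorem 3.2(b) gives $|\rho_t|=O(\kappa/n)$ for $t\le t_*$. On $\mathcal C$, the quantity $\langle w,s\rangle/m$ varies by $O(|S|/m+1/n)=o(\kappa/n)$. Hence $\sup_t|\rho_t|=O(d/N)$, and (4) shows that EM freezes.

**Step 3: Below the threshold.** The gains decrease in $t$, so

$$g_t\max_{i\le t}A_i\le\max_{i\le t+1}A_i\qquad(t\ge1).$$

This is clear if $g_t\le1$. If $g_t>1$, the maximum on the left is $A_t$. Induction in (8) now gives $|a_t|\le C(1+\zeta)\max_{i\le t}A_i$ as long as the earlier signals are admissible.

If $\mu<\mu^*$, this bound is $o(\kappa)$ for $1\le t\le t_*+1$, uniformly in $\zeta\le L$. Step 2 proves (i).

**Step 4: The horizon $t_*$ is long enough.** Suppose $t\ge1$, $g_t\ge c$ and $A_t\le C\kappa$. The earlier gains exceed one, so

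$$cA_1\le A_{t+1}=\lambda^2p_tA_t\le C\lambda^2p_{t-1}.$$

Thus $mp_{t-1}\ge cm\sqrt{n/d}\to\infty$. This means $t\le t_*$, so (8) is available for $a_{t+1}$.

**Step 5: At and above the threshold.** Let $\mu\ge\mu^*$. By concavity and the choice of $\ell$, we have $g_1,\dots,g_\ell\to\infty$ and $A_1,\dots,A_\ell=o(\kappa)$. Step 4 and induction in (8) give

$$a_t=(\zeta_\infty+o(1))A_t\quad(1\le t\le\ell+1),\qquad \nu_0,\dots,\nu_\ell\to1 .$$

Suppose $E_\ell>0$. Then $a_{\ell+1}/\kappa\to\infty$, and Step 1 gives success by time $\ell+2$. Also $A_{\ell+1}=o(n)$: this is immediate for $\ell=0$, and otherwise $A_{\ell+1}\le Cnp_{\ell-1}$. Theorem 3.2(b) and (4) give $\|\theta_t\|=o(1)$ for $1\le t\le\ell+1$.

Suppose $E_\ell=0$. Define $\chi$ and $g$ as in (iii), now allowing $g=\infty$. We have $g=\infty$ exactly when $E_{\ell+1}>0$, that is, when $\mu>\mu^*$. Put $x=\chi\zeta_\infty$, so that $a_{\ell+1}/\kappa\to x$. In each case below, choose $\varepsilon$ small in terms of $x$ and $g$.

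- If $x>1$, Step 1 gives success by time $\ell+2$.
- If $x<1$ and $g=0$, then (8) gives $a_t/\kappa\to x$ for $\ell+1\le t\le t_*+1$. Step 2 gives freezing.
- If $x<1$ and $g>0$, Step 4 applies with $t=\ell+1$. Since $\nu_{\ell+1}\to\int_0^1(1-x^2z^2)^{-1}dz$, (8) gives
$$a_{\ell+2}/\kappa\to x+g\operatorname{artanh}x .$$
If this limit exceeds one, Step 1 gives success by time $\ell+3$. If it is less than one, then $g<\infty$ and the later gains tend to zero. All later ratios $a_t/\kappa$ up to time $t_*+1$ have the same limit, and Step 2 gives freezing.

For $g=\infty$, EM thus succeeds for every $x\ne1$, which completes (ii). For $g<\infty$ and $x\ne1$, it succeeds when $x>x_g$ and freezes when $x<x_g$. Averaging over $\zeta_\infty$ proves (iii). ∎

## 5 Conclusion

Shared labels let EM converge in a bounded number of steps even from a random start and with $n\ll d$. They also let wrong labels lock, which raises the required sample size by a power of $d$. Theorem 4.1 gives that power exactly, and Proposition 4.2 shows that a small start avoids it.

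The proofs use two symmetric components, Gaussian covariates, a known noise level and the power-law scaling (1). We have not determined the boundary for the intermediate scales $\gamma_0<\gamma\le-\beta/2$, or for more than two components.

## A Proof of Theorem 3.1

**Part (a).** On a regular node, the two sums in (7) are $o(\kappa)$. Therefore

$$\operatorname{sign}(s^i)\,h^{i+1}\ge(1-\varepsilon/2)\kappa-(1-\varepsilon)\kappa-o(\kappa)\ge\varepsilon\kappa/4>2H .$$

**Part (b).** Fix regular values of $q,G^1,G^2,\dots$, and replace $w$ by any $z$ with $|z|\le1+L/\sqrt n$. Part (a) still holds. Restrict to $|G^0|\le L$ and regard the trajectory as a function of $h^0$.

On $|h^0|\le2H$, (5) gives $|G^0|\le CHp_0+CL\sqrt{n/d}=o(1)$. The density of $h^0$ on this interval is therefore $(1+o(1))p_0/2$.

Let $I_t$ be the set of values of $h^0$ for which $|h^t|\le2H$. We show by induction that $I_t$ is an interval which $h^t$ maps increasingly onto $[-2H,2H]$. This is clear for $t=0$.

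For $t\ge1$, let $I'\subset I_{t-1}$ be the interval on which $|s^{t-1}|\le1-\varepsilon/2$. Part (a) implies that:

- $I_t\subset I'$;
- $h^t<-2H$ at the left endpoint of $I'$, and $h^t>2H$ at the right endpoint;
- on $I'$ we have $|s^i|\le1-\varepsilon/2$, and hence $c\le\varphi'(h^i)\le C$, for all $i<t$.

Write a dot for the derivative in $h^0$. On $I'$, differentiating (7) gives

$$\dot h^{i+1}=\kappa q\varphi'(h^i)\dot h^i+O(L\sqrt\kappa)\sum_{k\le i}|\dot h^k|,\qquad \dot h^0=1 .$$

Induction on $i$ yields

$$\dot h^{i+1}=(1+o(1))\,\kappa\varphi'(h^i)\,\dot h^i>0, \tag{10}$$

which proves the claim about $I_t$.

On $I_t$ we have $|h^{i+1}|\le2H$ for every $i<t$, so (7) forces $s^i=-a_{i+1}z/\kappa+o(1)$. Since $\varphi'=B(1-\varphi^2)+o(1)$ on $(-H,H)$, (10) becomes

$$\dot h^t=(1+o(1))M_t(z),\qquad M_t(z)=(B\kappa)^t\prod_{k=1}^t\Big(1-\frac{a_k^2z^2}{\kappa^2}\Big). \tag{11}$$

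Thus $h^t$, restricted to $|G^0|\le L$, has density $(1+o(1))p_0/(2M_t(z))\asymp p_t$ on $[-2H,2H]$. Integrating over the fixed variables proves (b).

**Part (c).** Now hold $G^0$ fixed and differentiate in $z$. The label $s^t$ is Lipschitz in $z$, and its derivative vanishes where $|h^t|>H$.

Where $|h^t|\le H$, the derivatives $\partial_zh^i$ obey a linear recursion of the form preceding (10), with an added source $a_i$ at each time $i\ge0$. Applying the argument for (10) and (11) to each source separately gives

$$\partial_zh^t=\sum_{i=0}^t(1+o(1))\,a_i\frac{M_t(z)}{M_i(z)} .$$

Let $F(z)=\mathbb E_{G^0}[s^t;\ |G^0|\le L]$. The density found in (b) and the identity $\int\varphi'=2$ give, for almost every $z$,

$$F'(z)=\sum_{i=0}^t(1+o(1))\frac{p_0a_i}{M_i(z)} .$$

The sign of $w$ is uniform given all the other variables. Averaging $wF(w)$ over this sign gives $\frac{|w|}2\int_{-|w|}^{|w|}F'(z)\,dz$. Since $|w|=1+o(1)$, this equals $\sum_i(1+o(1))\nu_ip_ia_i$. Integrating over the remaining variables proves (c). ∎

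## B Proof of Theorem 3.2

All labels in this appendix belong to the rounded trajectory. Put $\Delta^0=s^0$ and $\Delta^t=s^t-s^{t-1}$.

### B.1 Revealing the projection

**Lemma B.1.** *On an enlarged probability space there are $z^1,\dots,z^{t_*+1}$ such that $z^0,\dots,z^{t_*+1}$ are i.i.d. $\mathcal N(0,I_N)$, are independent of $(Xe,Y,\xi)$, and satisfy*

$$PY\Delta^t\in\operatorname{span}\{u,\ z^0,\dots,z^{t+1},\ Y\Delta^0,\dots,Y\Delta^t\}\qquad(t\le t_*).$$

*Proof.* Let $\Pi$ be a uniformly random orthogonal projection of fixed rank, neither zero nor full, and let $v$ be a fixed unit vector. Then

$$\Pi v=\tau v+\sqrt{\tau(1-\tau)}\,v',$$

where $\tau\in(0,1)$ almost surely and $v'$ is a unit vector orthogonal to $v$. Invariance under orthogonal maps fixing $v$ shows that $v'$ is uniform. The plane spanned by $v$ and $v'$ is invariant under $\Pi$, and $(\tau,v')$ determines $\Pi$ on it. Given $(\tau,v')$, invariance under maps fixing this plane shows that $\Pi$ is uniform on its orthogonal complement, with rank reduced by one.

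We construct increasing $\sigma$-fields $\mathcal F_t$ and $P$-invariant subspaces $W_t$. The space $W_t$ and the restriction $P|_{W_t}$ will be $\mathcal F_t$-measurable, and $P|_{W_t^\perp}$ will be conditionally uniform. Start with $\mathcal F_0=\sigma(Xe,Y,\xi,z^0)$ and $W_0=\operatorname{span}\{u,z^0\}$. This is valid because the restriction of $X$ to $e^\perp$ is standard Gaussian and independent of $(Xe,Y,\xi)$.

The vector $Y\Delta^t$ is determined by $\mathcal F_0$ and the earlier products $PY\Delta^i$, so it is $\mathcal F_t$-measurable. If it lies in $W_t$, keep $W_{t+1}=W_t$ and draw $z^{t+1}$ independently.

Otherwise, let $v$ be its normalized component in $W_t^\perp$. Reveal $(\tau,v')$ and put $W_{t+1}=W_t+\operatorname{span}\{v,v'\}$. Define $z^{t+1}=Rv'+z'$, where $z'$ is a fresh standard Gaussian vector in $W_t+\mathbb Rv$, and $R$ is a fresh chi variable with $N-\dim W_t-1$ degrees of freedom. Given $\mathcal F_t$, the vector $z^{t+1}$ is $\mathcal N(0,I_N)$. Moreover,

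$$PY\Delta^t\in W_{t+1}=W_t+\operatorname{span}\{Y\Delta^t,z^{t+1}\}.$$

In both cases, add the new variables to form $\mathcal F_{t+1}$. ∎

Put $G^i=Y^\top z^i/\sqrt n$. The resulting $\omega_j$ are i.i.d. node variables, and w.o.p. all are regular. Applying $Y^\top(I-uu^\top)$ in Lemma B.1 gives

$$J\Delta^t\in\operatorname{span}\{D^0,\dots,D^t,\ \Gamma^0,\dots,\Gamma^{t+1}\}, \tag{12}$$

where

$$\begin{aligned}
D^i&=\tfrac1nY^\top(I-uu^\top)Y\Delta^i=Q\Delta^i+O\big(|\langle w,\Delta^i\rangle|/m\big)\,w,\\
\Gamma^i&=\tfrac1{\sqrt n}Y^\top(I-uu^\top)z^i=G^i+O\big(L/\sqrt m\big)\,w .
\end{aligned} \tag{13}$$

The $O(\cdot)$ factors are scalars. We used $Y^\top u=\alpha nw/\|Xe\|$ and the bound $|\langle u,z^i\rangle|\le L$, which holds w.o.p.

### B.2 Concentration for all coefficients at once

Let $f(\omega)$ be one of the following, multiplied by the indicator that $\omega$ is regular:

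- $ws^t$;
- a $C$-Lipschitz function of $h^t$ between the indicators of $[-H,H]$ and $[-2H,2H]$;
- a $C$-Lipschitz function of $h^t$ between the indicators of $[-\frac1{8B},\frac1{8B}]$ and $[-\frac1{4B},\frac1{4B}]$.

Each $f$ is bounded by $2$ and is $d^{C}$-Lipschitz in the $t$-admissible coefficients. These range over a box of bounded dimension and polynomial diameter. A net with $d^{O(1)}$ points therefore approximates $f$ uniformly to within $1/m$. Apply Bernstein's inequality on this net, with failure probability $2e^{-L^2}$ at each point. It follows that w.o.p., for all admissible coefficients simultaneously,

$$\Big|\sum_jf(\omega_j)-m\,\mathbb Ef\Big|\le C\Big(L\sqrt{m\,\mathbb Ef^2}+L^2\Big).$$

We may now insert coefficients that depend on the data. Whenever the nodes follow (7) with $t$-admissible coefficients, Theorem 3.1 gives

$$|S_t|\le CH(1+mp_t),\qquad \#\{j:|s_j^t|\le\tfrac12\}\ge cmp_t\ \text{ if }t<t_*, \tag{14}$$

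$$\rho_t=\sum_{i\le t}(1+o(1))\nu_ip_ia_i+O(L/\sqrt m). \tag{15}$$

### B.3 The induction

We prove the theorem by induction on $t$, together with the claim that the coefficients in (12) are $O(\sqrt\kappa)$. Let $t\le t_*$, and suppose the nodes follow (7) with $t$-admissible coefficients. For $t=0$ this is (5).

**The increments shrink.** Let $1\le i\le t$. By Theorem 3.1(a), $\Delta^i$ is supported on $S_{i-1}$. Since $mp_{i-1}\ge d^c$, (14) gives $|S_i|=o(mp_{i-1})$. Every node outside $S_i$ with $|s_j^{i-1}|\le1/2$ has $|\Delta_j^i|\ge1/2$. Hence

$$cmp_{i-1}\le\|\Delta^i\|^2\le4|S_{i-1}|\le CHmp_{i-1}\le md^{-c}. \tag{16}$$

**The spanning vectors are well conditioned.** Bernstein's inequality gives, w.o.p.,

$$\frac{\langle G^i,G^k\rangle}m=\mathbf 1_{i=k}+o(1),\qquad \frac{\|s^0\|^2}m=1+o(1),\qquad \frac{\langle G^i,s^0\rangle}m=\sqrt{\frac2\pi}\,\mathbf 1_{i=0}+o(1).$$

The limits follow from (5), which shows that $s_j^0=\operatorname{sign}(G_j^0)$ with probability tending to one.

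For $i\ge1$, the inner product of $\Delta^i$ with $s^0$ or with any $G^k$ has absolute value at most

$$L\sqrt{|S_{i-1}|}\,\|\Delta^i\|=o(\sqrt m\,\|\Delta^i\|).$$

For $1\le i<k\le t$, (16) gives

$$|\langle\Delta^i,\Delta^k\rangle|\le2\sqrt{|S_{k-1}|}\,\|\Delta^k\|=o(\|\Delta^i\|\|\Delta^k\|).$$

Next, (13) gives $\|\Gamma^i-G^i\|=o(\sqrt m)$ and $\|D^i-\Delta^i\|=o(\|\Delta^i\|)$. For $i\ge1$, the second estimate uses the small support of $\Delta^i$. For $i=0$, it uses $\rho_0=o(1)$, which follows from (15).

Normalize the spanning vectors in (12). Up to $o(1)$, their Gram matrix is the identity, except for one symmetric pair of entries equal to $\sqrt{2/\pi}$. Its least eigenvalue is therefore at least $1/10$.

**The coefficients are small.** By (16) and the limits above, every spanning vector has norm at least $\|\Delta^t\|/2$. Each coefficient in (12) is consequently bounded by

$$C\|J\Delta^t\|/\|\Delta^t\|\le C\sqrt\kappa .$$

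Sum the expansions of $J\Delta^0,\dots,J\Delta^t$, and substitute (13) into

$$h^{t+1}=\kappa Qs^t+\Lambda\rho_tw+Js^t .$$

This gives (7) at time $t+1$, with $|b_{t+1,i}|,|b'_{t+1,i}|\le C\sqrt\kappa\le L\sqrt\kappa$ and

$$a_{t+1}=\Lambda\rho_t+O(\sqrt\kappa)\Big(\max_{i\le t}|\rho_i|+\frac L{\sqrt m}\Big). \tag{17}$$

Part (a) follows. The first bound in (b) is (14). The second follows from (17) at times $0,\dots,t$, because $\sqrt\kappa=o(\Lambda)$. Finally, substitute (15) into (17) and use

$$\frac{\lambda^2L}{\sqrt m}=O\big(A_1L\sqrt{d/N}\big)=o(A_1).$$

This proves (8). ∎

## C Proof of Theorem 3.3

Here $\kappa=O(1)$, and we use the true trajectory. We compare it with a run of EM from which almost all of the signal has been removed.

**Removing one direction.** Put $e_1=\theta_0/r$. Write $\theta^*=\alpha_1e_1+\alpha_2e_2$, where $e_2\perp e_1$ is a unit vector, $\alpha_1=\alpha\zeta/\sqrt d$ and $\alpha_2\to\alpha$. Let $P_0$ project onto the image of $e_2^\perp$ under $X$, and define

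$$K_0=Y^\top P_0Y,\qquad \tilde x=(I-P_0)Xe_2,\qquad b=\frac{\alpha_2}{1-\alpha_1^2},\qquad v=\frac{Y^\top\tilde x}{bn}.$$

We have $P=P_0+\tilde x\tilde x^\top/\|\tilde x\|^2$, and Proposition 2.1 gives $\|\tilde x\|^2=(1+o(1))N$. Therefore

$$K=K_0+\frac{\Lambda_0}mvv^\top,\qquad \Lambda_0=(1+o(1))\lambda^2 .$$

Let $Z_0=Z(I-e_2e_2^\top)$, so that $0\preceq K_0\preceq2Z_0Z_0^\top/N$. Given $Y$, the matrix $Z(I-ee^\top)$ has independent centered Gaussian rows with covariance at most $2nI$. Also $Ze=\alpha nw$ and $\|(I-e_2e_2^\top)e\|=\zeta/\sqrt d$. The standard Gaussian operator norm bound gives, w.o.p.,

$$\|Z_0\|\le C\sqrt n(\sqrt m+\sqrt d)+Cn\sqrt{m/d}\le C\sqrt N .$$

Similarly, every row of $Z_0$ has norm at most $C\sqrt{nd}$. Hence $\|K_0\|\le C$, and row $j$ of $K_0$ has norm at most $\sqrt{\|K_0\|(K_0)_{jj}}\le C\sqrt\kappa$.

**The remaining data say little about the labels.** Let $\mathcal G$ be generated by $Y$ and $X(I-e_2e_2^\top)$. Given $\mathcal G$, the labels are independent with means

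$$\bar\xi_j=\tanh\frac{\alpha_1(Ze_1)_j}{1-\alpha_1^2}.$$

By (5), $(Ze_1)_j=h_j^0/r=\sqrt n(G_j^0+o(1))$ uniformly in $j$, w.o.p. In particular $\bar\xi_j$ has the sign of $s_j^0$. A constant fraction of the nodes have $|G_j^0|\ge1$, so w.o.p.

$$\|\bar\xi\|_\infty\le CL\sqrt{n/d},\qquad \langle\bar\xi,s^0\rangle/m\ge c\sqrt{n/d}. \tag{18}$$

Gaussian conditioning gives $Xe_2=b(Y\xi-\alpha_1Xe_1)+\sigma'z$, where $\sigma'\le1$ and $z\sim\mathcal N(0,I_N)$ is independent of $(\mathcal G,\xi)$. Consequently,

$$v=(Q-K_0/n)\xi+\frac{\sigma'}{bn}Y^\top(I-P_0)z .$$

Hoeffding's inequality gives $\|K_0\xi\|_\infty\le C\sqrt\kappa(\|\bar\xi\|+L)\le CL\sqrt n$ w.o.p. With Gaussian tail bounds for the last term, this yields $\|v-\xi\|_\infty\le CL/\sqrt n$. The same inequalities show that, for any one $\mathcal G$-measurable $s\in[-1,1]^m$, w.o.p.

$$\frac{\langle v,s\rangle}m=\frac{\langle\bar\xi,(Q-K_0/n)s\rangle}m+O\Big(\frac L{\sqrt m}\Big)=\frac{\langle\bar\xi,s\rangle}m+o\big(\sqrt{n/d}\big). \tag{19}$$

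**Growth of the signal.** In this appendix, set $a_{t+1}=\Lambda_0\langle v,s^t\rangle/m$, so that $h^t=K_0s^{t-1}+a_tv$ for $t\ge1$. By (18) and (19), $a_1\ge cn\sqrt{n/d}$.

Define $\tilde s^0=s^0$ and $\tilde s^t=\tanh(BK_0\tilde s^{t-1})$. These vectors are $\mathcal G$-measurable, so $|\langle v,\tilde s^t\rangle|/m\le CL\sqrt{n/d}$ for bounded $t$. Since $\|K_0\|\le C$, induction gives

$$\|s^t-\tilde s^t\|\le C\sqrt m\max_{1\le i\le t}|a_i| .$$

For bounded $t\ge1$, it follows that

$$\frac{a_{t+1}}{\Lambda_0}=\frac1m\Big\langle v,\ \tanh\big(B(K_0s^{t-1}+a_tv)\big)-\tanh(BK_0s^{t-1})\Big\rangle+O\Big(\max_{1\le i<t}|a_i|+L\sqrt{n/d}\Big).$$

If $a_t>0$, every summand of the inner product is nonnegative. At least half the entries of $K_0s^{t-1}$ are bounded by a constant in absolute value. The first term is therefore at least $c\min\{a_t,1\}$.

We now induct on $t$. As long as $a_1,\dots,a_{t-1}\le1$, each of $a_2,\dots,a_t$ is at least $cn$ times its predecessor, so the error term is $O(La_t/n)$. If also $a_t\le1$, then $a_{t+1}\ge cna_t$, which continues the induction.

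Thus $a_t>1$ for the first time at some $t\le1/(2\beta)+2$. If $a_t\le\sqrt n$ at that time, the error term is $o(1)$ and $a_{t+1}\ge cn$. In either case $a_k\ge\sqrt n$ for some bounded $k$.

Since $\|K_0s^{k-1}\|^2\le Cm$, all but $O(m/n)$ nodes satisfy $\xi_jh_j^k\ge\sqrt n/4$. Hence $\|s^k-\xi\|=o(\sqrt m)$, and Lemma 2.2 completes the proof. ∎

## D Useful Lemmas

### D.1 Proof of Proposition 2.1

Since $Pu=u$,

$$P=\frac dNI+\Big(1-\frac dN\Big)uu^\top+(I-uu^\top)\Big(P-\frac dNI\Big).$$

This gives (3) with $\Lambda=(1-d/N)m\alpha^2n^2/\|Xe\|^2$. The standard Gaussian covariance bound gives $\|X^\top X/N-I\|\le C\sqrt{d/N}$ with probability at least $1-2e^{-d}$, and this also controls $\Lambda$.

Given $\xi_j$, the variables $q_j$ and $w_j$ are averages of $n$ independent subexponential variables, with means $1$ and $\xi_j$. Bernstein's inequality and a union bound give their estimates.

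Condition on $(Xe,Y,\xi)$. On $u^\perp$, the projection $P$ is uniform of rank $d-1$. For a fixed unit vector $v\perp u$, the quantity $\langle v,Pv\rangle$ is distributed as the ratio of a $\chi^2_{d-1}$ variable to a dependent $\chi^2_{N-1}$ variable. Apply

$$\mathbb P\big(|\chi_k^2-k|>2\sqrt{kx}+2x\big)\le2e^{-x}$$

(Laurent and Massart, 2000) to both. For $1\le x\le cN$, with probability at least $1-4e^{-x}$,

$$|\langle v,Pv\rangle-d/N|\le C(\sqrt{dx}+x)/N. \tag{20}$$

Use (20) with $x=3m$ on a $1/4$-net of the unit sphere in the column space of $(I-uu^\top)Y$. The net can be chosen with at most $9^m$ points. Since $\|Y\|^2\le2n$,

$$\|J\|\le Cn(\sqrt{dm}+m)/N=C(\sqrt\kappa+1).$$

Finally, $(J\xi)_j$ is the bilinear form of $P-(d/N)I$ at two fixed vectors in $u^\perp$, of norms at most $\sqrt{2n}$ and $\sqrt{2N}$. Polarization and (20) with $x=L^2$ give $|(J\xi)_j|\le CL\sqrt\kappa$ for all $j$, w.o.p. ∎

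### D.2 Proof of Lemma 2.2

Let $s\in[-1,1]^m$ satisfy $\|s-\xi\|\le\sqrt m/10$, and write

$$Ks=K\xi+\frac\Lambda m\langle w,s-\xi\rangle w+(\kappa Q+J)(s-\xi).$$

Proposition 2.1 gives $\xi_j(K\xi)_j=(1+o(1))\lambda^2$ uniformly in $j$. The entries of the second term are at most $(1+o(1))\lambda^2/10$ in absolute value. Let $k$ be the number of entries of the third term that exceed $\lambda^2/4$ in absolute value. Then

$$k\le C(1+\kappa)^2n^{-2}\|s-\xi\|^2\le d^{-c}\|s-\xi\|^2 .$$

All other nodes have $\xi_j(Ks)_j\ge\lambda^2/2$, so

$$\|\tanh(BKs)-\xi\|\le2\sqrt k+2\sqrt m\,e^{-B\lambda^2}.$$

The distance to $\xi$ therefore falls below one in a number of steps that depends only on $\beta$ and $\mu$. From then on $k=0$, and every later distance is at most $d^{-L}$. Both claims follow from $\|\theta_{t+1}-\widehat\theta\|\le2\|s^t-\xi\|/\sqrt m$. ∎

### D.3 Proof of Proposition 4.2

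Proposition 2.1 gives $\|K-\lambda^2\xi\xi^\top/m\|\le\lambda^2d^{-c_1}$, with $c_1>0$ independent of $\gamma$. So $K$ has top eigenvalue $(1+o(1))\lambda^2$, with unit eigenvector $v=\xi/\sqrt m+o(1)$. Its other eigenvalues lie in $[0,\lambda^2d^{-c_1}]$.

The matrices $ZZ^\top$ and $NK$ agree up to factors $1+o(1)$ in the semidefinite order. Hence $\|Z^\top v\|\ge\|Z\|/2$. With probability tending to one over $\theta_0$, and after a change of sign if needed,

$$\langle v,h^0\rangle\ge r\|Z\|/d\ge\|h^0\|/d .$$

For $k=\lceil2/c_1\rceil$, the vector $(BK)^kh^0$ therefore has the form

$$a(\xi+\delta),\qquad \|\delta\|=o(\sqrt m), \tag{21}$$

with $a\sqrt m\ge r\|Z\|/d$. Since $|\tanh x-x|\le|x|^3$ and $\|K\|\le2n$,

$$\|h^k-(BK)^kh^0\|\le d^{C}(r\|Z\|)^3,$$

where $C$ does not depend on $\gamma$. This is $o(a\sqrt m)$ for all sufficiently negative $\gamma$. Thus $h^k$ also has the form (21).

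For $a>0$ and real $x$, oddness of $\tanh$ and its concavity on $[0,\infty)$ give

$$|\tanh(a(1+x))-\tanh a|\le2|x|\tanh a .$$

So if $h^t$ has the form (21), then $s^t=\tanh(Ba)(\xi+\delta')$ with $\|\delta'\|\le2\|\delta\|$. It follows that $h^{t+1}$ has the form (21), with $a$ replaced by $\lambda^2\tanh(Ba)\ge cn\min\{a,1\}$.

The initial amplitude is at least a fixed power of $1/d$, so $a\ge\sqrt n$ after boundedly many steps. At that time $\|s^t-\xi\|=o(\sqrt m)$, and Lemma 2.2 applies. ∎
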